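# The Cost of Simulating Soft Winner-Take-All by Hard Winner-Take-All

Claude

*Autonomous unpublished manuscript*

## Abstract

One would expect that finding $k$ winners takes $k$ competitions, and that grading the competitors on a scale with $T$ steps takes $T$ competitions. *Far less competition suffices* when $k$ and $T$ are large. We consider feedforward circuits of hard winner-take-all gates, which output bits, applied to arbitrary weighted sums. The size of a circuit is the total fan-in of these gates. It has to compute exactly on $n$ distinct real inputs from $[0,1]$.

- For $2\le k\le n/2$, $k$-winner-take-all can be computed by *single-winner* gates in size $O(n\log n\log k)$. Size $\Omega(n\log k)$ is necessary.

- For even $n$ and every resolution $1\le T\le n/2$, the rank-based *soft* winner-take-all of Maass has optimal size
$$\Theta\big(n\cdot\min\{T,\sqrt{T\log n}\}\big)$$
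if gates with any number of winners are allowed. The lower bound holds for all depths and all real weights.

- Thus one gate per step is optimal, up to a constant factor, precisely when $T=O(\log n)$. At the full resolution $T=n/2$ the optimal size is $\Theta(n^{3/2}\sqrt{\log n})$, and single-winner gates achieve it.

## 1 Introduction

Three competitive gates are analyzed in [Maass, 1999] and [Maass, 2000]: winner-take-all, $k$-winner-take-all, and soft winner-take-all. They are compared there with conventional neural circuits. In particular, a threshold circuit needs $\binom n2+n$ gates to compute winner-take-all on $\mathbb R^n$. We ask how the three gates compare with *each other*. If hard competition is available at a cost that is linear in the number of competitors, as in the circuit of [Lazzaro et al., 1989], what do the richer forms of competition cost?

The obvious simulations have sizes $O(nk)$ and $O(nT)$. We know of no better previous upper bounds, and of no superlinear lower bounds for circuits that may use winner-take-all gates of arbitrary fan-in. Dynamical and spiking implementations have been analyzed in [Wang and Slotine, 2004] and [Su et al., 2019]. For ReLU networks, [Safran, 2026] proves superlinear lower bounds for the maximum at small depth, and [Dutta et al., 2026] extend them to other ranks and approximate the median in linear size. ReLU networks can move analog values around, and hence can sort in almost linear size. In sorting with many-input comparisons [Johnson and Mészáros, 2015], the competitors may be chosen adaptively. In our circuits the analog wiring of each gate is *fixed*, and earlier gates can only shift the biases of its competitors.

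**The model.** A $k$-WTA gate with inputs $y_1,\dots,y_s$ has outputs $b_1,\dots,b_s\in\{0,1\}$, where $b_i=1$ if and only if fewer than $k$ inputs exceed $y_i$. A *WTA circuit* is a sequence of such gates $g$, each with its own fan-in $s_g$ and its own $k_g$. Every gate input is a weighted sum, with a constant term, of the circuit inputs $x_1,\dots,x_n$ and of output bits of earlier gates. Its *weight vector* is the vector of coefficients of $x_1,\dots,x_n$. The circuit outputs are weighted sums of output bits. The *size* is $\sum_g s_g$. In a *1-WTA circuit* all $k_g$ equal 1.

A threshold gate is a 1-WTA gate of fan-in 2. Hence size extends the gate count of Maass, in which weighted sums are also free, and Boolean gates have constant cost. It would be pointless to count WTA gates instead, since one gate with $n!$ suitable inputs determines the order of $x_1,\dots,x_n$.

Our constructions are correct for all $x\in[0,1]^n$ with distinct coordinates. Our lower bounds hold even if the circuit may fail on an arbitrary subset of $[0,1]^n$ of measure 0. We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$, and "polylog" stands for $(\log n)^{O(1)}$.

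Section 2 treats $k$-winner-take-all. Section 3 contains the construction for soft winner-take-all, and section 4 shows that it is optimal.

## 2 Simulating Gates with Digital Output

**Theorem 1.** *Let $1\le k\le n/2$. The function $k\text{-WTA}_n$ is computed on distinct inputs from $[0,1]$ by a 1-WTA circuit of size $O(n\log n\log(2k))$. Every such circuit has size $\Omega(n\log(2k))$.*

**Remarks**

1. The construction corrects errors in the spirit of the halvers of [Ajtai et al., 1983]. The summation over scales in the lower bound is familiar from superconcentrators [Dolev et al., 1983].

2. In all our constructions the weights into the gates can be made positive. As in [Maass, 1999], one adds the same sum to all inputs of a gate.

**Proof of Theorem 1:** *Upper bound.* We maintain a guess for the set of winners, given by bits $c_i$ with $\sum c_i=k$. Initially the guess is $[k]$. A *test* on a fixed set $G\subseteq[n]$ consists of two gates.

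- The first has inputs $2c_i-x_i$ for $i\in G$, and $1/2$. Call its outputs $u_i$ and $u_0$.
- The second has inputs $x_i+2(1-c_i+u_i)$ for $i\in G$, with outputs $v_i$, and the further input $4u_0$.

Afterwards $c_i$ is replaced by the weighted sum $c_i-u_i+v_i$ for $i\in G$. Thus the smallest guessed element of $G$ is exchanged for the largest unguessed one, provided that both exist and the latter is larger. The number $f$ of false members of the guess never increases. It decreases if $G$ contains both a false member and a missing winner.

For $r\le k$ there are $3r$ sets of size $O((n/r)\log n)$ such that every $r$-element set is disjoint from fewer than $r$ of them. To see this, form each set from $\lceil (n/r)\ln(9n)\rceil$ independent uniform draws. Then $r$ specified sets all miss a specified $r$-element set with probability at most $(9n)^{-r}$, and there are at most $(8n)^r$ specifications.

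The tests on these $3r$ sets form a *block* of size $O(n\log n)$. Suppose that $f\ge4r$ before the block. Then some $r$ false members and some $r$ missing winners are not exchanged during the block. At least $r$ tests meet both of these sets, so $f$ decreases by at least $r$. Hence four blocks lead from $f\le 8r$ to $f\le4r$. We apply this for $r=2^{\lfloor\log k\rfloor},\dots,2,1$, and finish with four tests on $[n]$.

*Lower bound.* Let $m$ be a power of two with $2\le m\le2k$. For an $m$-element set $A\subseteq[n]$, let $V$ be the space of vectors that are constant on $A$. Choose $z\in V\cap(0,1)^n$ so that $k-m/2$ of the coordinates outside $A$ lie above the common value on $A$, and the others lie below it. Choose $z$ generically: for every gate and every assignment to the earlier bits, two inputs of the gate agree at $z$ only if they agree on all of $V$.

Let $X_g$ count the pairs of distinct weight vectors of $g$ whose difference is orthogonal to $V$. Given the earlier bits, at most $1+X_g$ distinct input functions of $g$ are maximal at $z$, and only these can win near $z$. So, outside a set of measure 0, the circuit has at most $\prod_g(1+X_g)$ output vectors near $z$. It needs $\binom m{m/2}\ge2^{m/2}$ of them.

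A nonzero vector orthogonal to $V$ has at least two nonzero coordinates, all in $A$. Hence $\mathbb EX_g\le(s_gm/n)^2$ for uniformly random $A$. Jensen's inequality gives $m/2\le\sum_g\log(1+(s_gm/n)^2)$. With $\varphi(y)=\log(1+y^2)/y$ this reads
$$\frac n2\le\sum_g s_g\,\varphi(s_gm/n).$$
Since $\varphi(y)=O(\min\{y,y^{-1/2}\})$, its sum over any geometric progression of ratio 2 is $O(1)$. Summing over the $\lfloor\log (2k)\rfloor$ values of $m$ completes the proof. ∎

## 3 Simulating Gates with Analog Output

From now on $n$ is even and $T$ is an integer with $1\le T\le n/2$. The *rank* of $x_i$ is $|\{j:x_i\ge x_j\}|$. The function $\text{soft-WTA}_{n,T}$ of [Maass, 1999] has the outputs
$$r_i=\frac{\operatorname{rank}(x_i)-n/2}{T},\qquad\text{truncated to }[0,1].$$

**Theorem 2.** *The function $\text{soft-WTA}_{n,T}$ is computed on distinct inputs from $[0,1]$ by a WTA circuit of size $O(n\min\{T,\sqrt{T\log n}\})$. For $T\ge\log^3n$ a 1-WTA circuit achieves this size.*

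**Remarks**

1. One round of $T/2$ prescribed comparisons would already use up our budget, up to a constant factor. The point of Lemma 1 below is that comparisons are much cheaper if the *wiring* may choose the opponents. We then sort in such a way that most comparisons are of this kind.

2. The case $a=1$ of Lemma 1 is a counterpart of the depth-two rearrangeable networks of size $O(n^{3/2}\sqrt{\log n})$ in [Pippenger and Yao, 1982]. The partial orders called spiders below come from [Schönhage et al., 1976], and the choice of pivots from [Blum et al., 1973].

**Proof of Theorem 2:** Let $b^{(k)}$ be the output of $k\text{-WTA}_n$ on $x$, with $b^{(0)}=0$. Then
$$r_i=\frac1T\sum_{k=n/2-T+1}^{n/2}b_i^{(k)},$$
which gives size $nT$. So assume that $n$ is large and $T>\log n$. Put
$$K=T/\log n,\qquad D=n\sqrt{T\log n}.$$
The bits $b_i^{(n/2)}-b_i^{(n/2-T)}$ *mark* $T$ inputs. It remains to sort the marked inputs in size $O(D)$.

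We keep them partitioned into *windows* of consecutive ranks, whose order is known. If $T\ge\log^2n$ we begin with a single window. Otherwise we use $O(\sqrt{T\log n})$ further $k\text{-WTA}_n$ gates to cut them into windows of size at most $\lfloor\sqrt K\rfloor$. In both cases the initial windows have size at most $K^2$.

All remaining gates will be 1-WTA gates. For $T\ge\log^3n$, Theorem 1 replaces the marking gates at cost $O(n\log^2n)=O(D)$, which gives the second claim.

**Bookkeeping.** A marked input is represented by a *record* of polylog bits. It contains the index $i$, the number of the window, work space, and the values at $i$ of polylog many fixed hash functions that are chosen in Lemma 1.

Boolean circuits of size $N\cdot$polylog can sort $N\le n$ records by a digital key [Batcher, 1968]. With prefix computations they can also number the records that share a key, and carry out a step of concurrent reads or priority writes on $O(N)$ cells [Nassimi and Sahni, 1981]. We will use polylog many such steps on $O(T)$ records, together with arithmetic inside records. Their total cost is $T\cdot\text{polylog}=O(D)$, and we omit it from the estimates below.

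We also have to collect the marked records at the start, and return their ranks to the positions $i$ at the end. If $T\ge n^{1/10}$, the same routing on $n$ records does this at cost $n\cdot\text{polylog}=O(D)$.

If $T<n^{1/10}$ we use hashing, an idea that serves a similar purpose in [Dutta et al., 2026]. One of the first $T^2\lceil\log n\rceil$ primes divides no difference of two marked indices. For each of these primes and each residue class, the number of marked indices in the class and the sum of their records, read as integers, are weighted sums of available bits. One threshold gate per digit converts these sums to binary. There are $T^4\cdot$polylog classes in all. So at cost $O(n)$ we can select a prime without collisions and read off the records.

At the end we write each rank to its class for the selected prime, and 0 to all other classes. A digit for position $i$ is then the conjunction of the mark of $i$ with the sum of that digit over all classes containing $i$. This costs $O(n\log n)=O(D)$. In either case $r_i$ is a weighted sum of the resulting bits.

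**Comparisons.** For a fixed $G\subseteq[n]$, a *$G$-comparator* receives two indices $i,j\in G$ in binary and decides whether $x_i>x_j$. It has size $O(|G|+1)$. Indeed, $i$ and $j$ are weighted sums of their digits, so $O(1)$ threshold gates for each $l\in G$ give the bit $\alpha_l$ that indicates $l\in\{i,j\}$. A 1-WTA gate applied to the sums $x_l+2\alpha_l$ finds the winner. One more gate compares the winner's index $\sum l\,b_l$ with $(i+j)/2$.

**Lemma 1.** *Let $a\le\log^{48}n$ be a power of two, and let $am\le T$. There is a 1-WTA circuit that receives at most $m$ disjoint groups of $2a$ records each. It chooses disjoint pairs inside the groups, covering at least half of every group, and compares the two inputs of each pair. Apart from bookkeeping its size is*
$$O\big(n\sqrt{m\log n}+na\min\{m,\log n\}\big).$$

**Proof:** Let $d\ge8$ be a power of two, and $q=ad$. Fix $d$ slopes in the plane $\mathbb F_q^2$. By a *line* we mean one of the $dq$ lines with these slopes. Given $h:[n]\to\mathbb F_q^2$ and a set $\Lambda$ of lines, call a pair of indices *open* if their images are distinct and lie on a common line outside $\Lambda$. We claim that there is an absolute constant $\gamma\in(0,1)$ with the following property.

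> $(*)$ If $|\Lambda|\le dq/4$ and $h$ is uniformly random, then a fixed set of $a+1$ indices contains no open pair with probability at most $2^{-\gamma a}$.

Call a point *good* if at least $d/2$ of its lines are outside $\Lambda$. At least half of all points are good. Split the indices into two parts, each of size between $a/2$ and $a$. Each successive image in the first part is good and new with conditional probability at least $1/2-a/q^2\ge0.45$. By Hoeffding's inequality, the first part yields at least $a/8$ distinct good points with probability at least $1-e^{-a/25}$.

If these points give no open pair, they lie on at least $ad/16=q/16$ distinct lines outside $\Lambda$. Any $l\le q$ distinct lines cover at least $lq-\binom l2\ge lq/2$ points. So these lines cover at least $q^2/32$ points, of which at least $q^2/64$ are not images of the first part. The second part hits such a point with probability at least $1-e^{-a/128}$. Thus the probability in $(*)$ is at most $1-(1-e^{-a/25})(1-e^{-a/128})$. This is less than 1 for every $a\ge1$ and decays exponentially, which proves $(*)$.

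Put $R=\lceil128\gamma^{-1}\log n\rceil$. Call a group *unfinished* if more than $a$ of its members are unpaired. For $m'\ge4R$ we construct a *pass* that reduces the number of unfinished groups from at most $2m'$ to less than $m'$. Choose the power of two $d$ with
$$16m'/R<d^2\le64m'/R.$$

Fix $m'$ disjoint sets of $a+1$ indices. Call $h$ *bad* for them if, for some $\Lambda$ with $|\Lambda|\le dq/4$, none of the sets contains an open pair. By $(*)$ and independence, this has probability at most $2^{dq-\gamma am'}\le2^{-\gamma am'/2}$. Among $R$ independent functions, at least half are bad with probability at most
$$2^R\,2^{-\gamma am'R/4}\le2^{-\gamma am'R/8}\le n^{-16am'}.$$
There are at most $n^{2am'}$ choices of the sets. Hence we can fix $h_1,\dots,h_R$ so that fewer than half are bad for every choice. These are the hash functions stored in the records, for all relevant powers of two $a$ and $m'$.

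The pass works on the groups that are unfinished at its start, and has $R$ rounds. Round $j$ has one $h_j^{-1}(\ell)$-comparator for each line $\ell$, and initially all lines are unused. We go through the $\binom{2a}2$ pairs of positions in a group. Each group proposes its members at the current positions, provided that both are unpaired and their images are distinct points of an unused line. Each line that receives proposals accepts one and becomes used. Since $a$ is polylog and $dq=O(T)$, all of this is bookkeeping.

At the end of a round, no two unpaired members of a group form an open pair with respect to the set of used lines. Suppose that $m'$ groups are still unfinished after the pass, and take $a+1$ unpaired members of each. Every round whose function is not bad for these sets used more than $dq/4$ lines. So more than $Rdq/8>2am'$ disjoint pairs were formed. This is impossible in $2m'$ groups of size $2a$.

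The sets $h_j^{-1}(\ell)$ have total size $Rnd=O(n\sqrt{m'\log n})$. We run passes for decreasing powers of two $m'$, and their costs form a geometric series. Finally $O(\min\{m,\log n\})$ groups remain. For each of them we use at most $a$ comparators with $G=[n]$. ∎

**Three operations.** Let $w_0$ be a large constant, and let $w_0\le w\le\min\{T,K^2\}$. Let $b$ be the largest power of two not exceeding $\min\{w^{1/24},\log^{12}n\}$, and put $a=b^4$. Each of the following operations acts simultaneously on disjoint sets of at most $w$ records.

*Sorting.* If the sets have at most $m$ members altogether, they can all be sorted at cost $O(n\sqrt{m\log n}\,\log^2w)$. Run Batcher's network on each set, and execute each layer by Lemma 1 with groups of size two.

*Pairing.* All but fewer than $2a$ members of each set can be arranged in disjoint compared pairs within that set, at cost $O(Db^{-2}\log w)$. Cut the unpaired members of each set into groups of size $2a$, with a remainder, and apply Lemma 1. If at least $2a$ members were unpaired, this pairs at least a quarter of them. So $O(\log w)$ repetitions suffice. Since $a\le w^{1/6}\le K^{1/3}$, each repetition costs
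$$O(D/\sqrt a+Da/\sqrt K)=O(D/b^2).$$

*Covering.* A *spider* consists of a *center*, $b-1$ elements known to be smaller, and $b-1$ elements known to be larger. All but fewer than $4b^6$ members of each set can be covered by disjoint spiders within that set, at cost $O(Db^{-1}\log^3w)$.

To do this, apply pairing $\log b$ times, each time retaining only the winners. Then apply it $\log b$ more times, retaining only the losers. Each survivor is the largest of the $b$ entrants of its first tournament and the smallest of the $b$ entrants of its second. This gives disjoint spiders. A set with $u\ge4ab^2=4b^6$ members has at least $u/b^2-2a\ge u/(2b^2)$ survivors, so at least $u/(2b)$ members are covered. We repeat this $O(b\log w)$ times on the uncovered members.

**Splitting the windows.** Suppose that all windows have size at most $w$. We simultaneously split those of size greater than $0.9w$. There are at most $2T/w$ of them.

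Cover each such window by spiders, sort the centers, and take the median center as its *pivot*. There are at least $(0.9w-4b^6)/(2b)$ spiders. Hence at least $(0.9w-4b^6)/4\ge w/10$ elements lie weakly below the pivot, and at least as many lie weakly above it.

We still have to decide on which side of the pivot each element lies. Cover the undecided elements by new spiders. Sort the centers together with the uncovered elements and the pivot. This decides all uncovered elements, and at least $b$ of the $2b-1$ elements of each spider. After $O(\log w)$ repetitions everything is decided. With each pivot as a window of its own, all windows now have size at most $0.9w$.

Each sorting operation involves at most $w/b+4b^6+1=O(w/b)$ elements per window, hence $O(T/b)$ elements in all. So the step from $w$ to $0.9w$ costs
$$O\big(Db^{-1/2}\log^4w\big)=O\big(D\,(w^{-1/48}+\log^{-6}n)\log^4w\big).$$
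The sum over the $O(\log n)$ geometrically decreasing values of $w$ is $O(D)$. Once $w\le w_0$, a last sorting operation costs $O(D)$. This proves Theorem 2. ∎

## 4 A Matching Lower Bound for Soft Winner-Take-All

**Theorem 3.** *Every WTA circuit that computes $\text{soft-WTA}_{n,T}$ for almost all $x\in[0,1]^n$ has size $\Omega(n\min\{T,\sqrt{T\log n}\})$. The implied constant is absolute. There is no restriction on the depth, the weights, or the numbers of winners.*

**Remarks**

1. The quadratic bound of Maass rests on near-ties between two inputs. A large WTA gate can resolve any one of many possible near-ties. We therefore present many near-ties *at once*, and place them so that few gates can resolve any of them.

2. Associating pairs of inputs with weight vectors also underlies [Safran, 2026]. Selecting gates with probability proportional to their fan-in is adapted from the disperser bounds of [Radhakrishnan and Ta-Shma, 2000].

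Let $W_g$ be the set of weight vectors of gate $g$. A *difference* of $g$ is a vector $v-u$ with distinct $u,v\in W_g$. For a matching $M$ on $[n]$ put
$$V(M)=\{x:\ x_i=x_j\text{ for all }\{i,j\}\in M\}.$$
The vectors orthogonal to $V(M)$ are the linear combinations of the vectors $\mathbf e_i-\mathbf e_j$ with $\{i,j\}\in M$. In particular, their supports are unions of pairs of $M$.

For $u\in W_g$, let $M(g,u)$ consist of the pairs of $M$ that lie in the support of some $v-u\perp V(M)$ with $v\in W_g$. Define
$$\operatorname{load}(g)=\max_{u\in W_g}|M(g,u)|.$$
Note that $M'\subseteq M$ implies $M'(g,u)\subseteq M(g,u)$.

**Lemma 2.** *If the circuit is as in Theorem 3 and $2|M|\le T+1$, then $\sum_g\operatorname{load}(g)\ge|M|$.*

**Proof:** Choose a point of $(0,1)^n$ whose only ties are the pairs of $M$, and whose matched coordinates occupy the ranks $n/2,\dots,n/2+2|M|-1$ once the ties are broken. Let $U_0\subseteq(0,1)^n$ be an open ball around it in which all strict inequalities between coordinates persist.

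We go through the gates in order, maintaining a matching $M'\subseteq M$ and an open set $U\subseteq U_0$. The invariant is that $U$ meets $V(M')$ and that all gates treated so far are constant on $U$. Initially $M'=M$ and $U=U_0$.

The inputs of the next gate $g$ are affine functions on $U$. Choose $z\in U\cap V(M')$ so that two of them agree at $z$ only if they agree on all of $V(M')$. Let $F$ be the set of those inputs that take the $k_g$-th largest value at $z$. Shrink $U$ around $z$ so that all strict inequalities between inputs of $g$ persist. Then the output bits of the inputs outside $F$ are constant on $U$.

Let $u$ be the weight vector of some member of $F$, and put $M''=M'\setminus M'(g,u)$. Two distinct functions in $F$ have distinct weight vectors, because they agree at $z$. The difference of these vectors is supported on the deleted pairs, whose coordinates are unconstrained in $V(M'')$. Hence at some point of $U\cap V(M'')$ all distinct functions in $F$ take distinct values. On a small neighborhood of this point $g$ is constant. This restores the invariant, and we have deleted at most $\operatorname{load}(g)$ pairs.

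Suppose that a pair $\{i,j\}$ survives all gates. Then the circuit is constant on an open set $U\subseteq U_0$ that meets the hyperplane $x_i=x_j$. But within $U$ we have $r_i>r_j$ on one side of this hyperplane and $r_i<r_j$ on the other. So the circuit fails on a set of positive measure. ∎

**Proof of Theorem 3:** We may assume that $n$ is large. All asymptotic estimates below are uniform in $T$. Put
$$\varepsilon=1/40,\qquad t=\lceil T/1000\rceil,\qquad\mu=\min\{t,\ln n\}.$$
Then $2t\le T+1$ and $t\le n/1000$. Assume for a contradiction that the size $S$ is at most $(\varepsilon/3)\,n\sqrt{t\mu}$. With $\sigma=S/(\varepsilon t)$ we have
$$S\le n^{3/2}\sqrt{\ln n},\qquad S\sigma\le\varepsilon\mu n^2/9.\tag{1}$$
Call $g$ *small* if $s_g\le\sigma$. At most $\varepsilon t$ gates are not small. We will construct a matching that violates Lemma 2.

**Step 1: many pairs that concern few gates.** For a small gate $g$, let $E_g$ be the graph of all pairs $\{i,j\}$ such that some difference of $g$ is a multiple of $\mathbf e_i-\mathbf e_j$. It has at most $s_g^2/2$ edges. Its degrees are at most $s_g$, because the vectors $\mathbf e_i-\mathbf e_j$ for fixed $i$ are linearly independent, whereas the differences of $g$ span a space of dimension less than $s_g$.

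For a pair $p$, let $\Gamma(p)$ be the set of small gates with $p\in E_g$. Given a set $Z$ of small gates, call $p$ *admissible* if $\Gamma(p)\subseteq Z$. We claim the following.

> $(**)$ There is a set $Z$ with $|Z|\le3\varepsilon t$ such that every set of at most $2t$ indices is disjoint from at least $n^{2-\varepsilon}/16$ admissible pairs.

Put each small gate into $Z$ independently with probability $s_g/\sigma$. Then $\mathbb E|Z|\le\varepsilon t$. Let $\pi_p$ be the probability that $p$ is admissible. From $1+\ln y\le y$ and (1) we obtain
$$\sum_p\Big(|\Gamma(p)|+\ln\frac1{\pi_p}\Big)\le\sum_{g\text{ small}}\frac{s_g^2}2\Big(1+\ln\frac\sigma{s_g}\Big)\le\frac{S\sigma}2\le\frac{\varepsilon\mu n^2}{18}.$$
Call $p$ *typical* if its term in the first sum is at most $\varepsilon\mu$. At least $n^2/4$ pairs are typical. They satisfy $|\Gamma(p)|\le\varepsilon t$ and $\pi_p\ge n^{-\varepsilon}$.

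Let $Y_p=1/\pi_p$ if $p$ is typical and admissible, and $Y_p=0$ otherwise. Let $I$ be the indicator of the event $|Z|\le3\varepsilon t$. Conditioned on the admissibility of a typical pair $p$, Markov's inequality gives $|Z\setminus\Gamma(p)|\le2\varepsilon t$ with probability at least $1/2$. Therefore
$$\mathbb E\Big[I\sum_pY_p\Big]\ge n^2/8.\tag{2}$$

Put $d_i=\sum_{p\ni i}Y_p$. We have $\mathbb E[Y_pY_{p'}]\le1$ if $\Gamma(p)\cap\Gamma(p')=\emptyset$, and $\mathbb E[Y_pY_{p'}]\le n^\varepsilon$ in any case. For each small $g$ there are at most $s_g^3$ triples $(i,p,p')$ with $p,p'\in E_g$ and $i\in p\cap p'$. Hence
$$\mathbb E\Big[2t\sum_id_i^2\Big]\le2tn^3+2tn^\varepsilon S\sigma^2\le\frac{n^4}{500}+o(n^4)\le\frac{n^4}{256}.\tag{3}$$
Here we used $tS\sigma^2=S\cdot S\sigma/\varepsilon\le n^{7/2}\ln^{3/2}n$, which follows from (1).

By (2), (3) and Jensen's inequality, some $Z$ satisfies
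$$I\sum_pY_p-\Big(2t\sum_id_i^2\Big)^{1/2}\ge\frac{n^2}{16}.$$
For this $Z$ we have $I=1$. By the Cauchy–Schwarz inequality, the square root bounds the sum of $Y_p$ over the pairs that meet any given set of at most $2t$ indices. Since $Y_p\le n^\varepsilon$, this proves $(**)$.

**Step 2: a random matching.** Fix this $Z$. Choose $t$ pairs in succession, each uniformly among the admissible pairs that are disjoint from the earlier ones. Then keep each pair independently with probability $1/2$. The resulting matching $M$ has at least $t/2$ pairs with probability at least $1/2$.

Put $\rho=16\,t\,n^{\varepsilon-2}$. By $(**)$, any $j$ specified pairs all belong to $M$ with probability at most $\rho^j$. So every graph $H$ with at most $h$ edges satisfies
$$\Pr[\,|M\cap H|\ge j\,]\le\binom hj\rho^j\le(3h\rho/j)^j.\tag{4}$$
Let $L=\lceil8\log n\rceil$. Call a difference *narrow* if its support has at most $L$ elements. Each of the following statements holds with probability $1-o(1)$.

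*(a) Every difference orthogonal to $V(M)$ is narrow.*

Condition on the $t$ chosen pairs. A difference that is not narrow can be orthogonal to $V(M)$ only if its support is a union of more than $L/2$ of these pairs, all of which are kept. This has probability at most $n^{-4}$. There are at most $S^2=o(n^4)$ differences.

*(b) Every gate satisfies $\operatorname{load}(g)\le3+s_g/\sigma$.*

For $u\in W_g$, let $H$ consist of all pairs inside the supports of the narrow differences $v-u$ of $g$. It has at most $s_gL^2$ edges, and under (a) we have $M(g,u)\subseteq M\cap H$. By (1),
$$3\sigma L^2\rho=(48/\varepsilon)\,L^2Sn^{\varepsilon-2}\le n^{-2/5}.$$
For $j=\lceil3+s_g/\sigma\rceil\ge4$, the bound in (4) is therefore at most $(3\sigma L^2\rho)^j\le n^{-8/5}$. There are at most $S=o(n^{8/5})$ choices of $(g,u)$.

*(c) At most $\varepsilon t$ small gates have a narrow difference whose support contains two pairs of $M$.*

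The small gates have at most $\sum_{g\text{ small}} s_g^2\le S\sigma$ differences. By (4) and (1), the expected number of the gates in question is at most
$$S\sigma L^4\rho^2=O(t^2n^{2\varepsilon-2}\log^5n)=o(t).$$
Markov's inequality gives (c).

**Step 3: counting the load.** Fix an $M$ with $|M|\ge t/2$ that satisfies (a), (b) and (c). A small gate $g$ with positive load has a narrow difference orthogonal to $V(M)$. If its support is a single pair $p\in M$, then $g\in\Gamma(p)\subseteq Z$. Otherwise $g$ is counted in (c). Including the gates that are not small, at most $5\varepsilon t$ gates have positive load. By (b),
$$\sum_g\operatorname{load}(g)\le15\varepsilon t+S/\sigma=16\varepsilon t<t/2\le|M|.$$
This contradicts Lemma 2. ∎

## 5 Conclusions

For exact computation on bounded real inputs, the three competitive gates are unequally spaced. Going from one winner to $k$ winners costs only a polylogarithmic factor, and a factor of order $\log k$ is unavoidable. Going from hard competition to soft competition with resolution $T$ costs a factor $\Theta(\min\{T,\sqrt{T\log n}\})$. So the soft gate at full resolution is polynomially more efficient than any feedforward circuit of hard gates, just as a hard gate is polynomially more efficient than any threshold circuit.

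Our bounds do not charge for weighted sums, and the lower bounds use inputs that may be arbitrarily close to each other. The wiring in Theorems 1 and 2 comes from the probabilistic method, and the constants in Theorem 2 are large. It remains open to find explicit circuits of the same size, and to close the gap of a factor $\log n$ in Theorem 1.

## References

[Ajtai et al., 1983] Ajtai, M., Komlós, J., Szemerédi, E. (1983). Sorting in $c\log n$ parallel steps. *Combinatorica*, vol. 3, 1–19.

[Batcher, 1968] Batcher, K. E. (1968). Sorting networks and their applications. *Proc. AFIPS Spring Joint Computer Conference*, 307–314.

[Blum et al., 1973] Blum, M., Floyd, R. W., Pratt, V., Rivest, R. L., Tarjan, R. E. (1973). Time bounds for selection. *J. Computer and System Sciences*, vol. 7, 448–461.

[Dolev et al., 1983] Dolev, D., Dwork, C., Pippenger, N., Wigderson, A. (1983). Superconcentrators, generalizers and generalized connectors with limited depth. *Proc. 15th ACM STOC*, 42–51.

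[Dutta et al., 2026] Dutta, A., Safran, I., Valiant, P. (2026). The median is easier than it looks: approximation with a constant-depth, linear-width ReLU network. arXiv:2602.07219.

[Johnson and Mészáros, 2015] Johnson, R. A. B., Mészáros, G. (2015). Sorting using non-binary comparisons. arXiv:1507.05955.

[Lazzaro et al., 1989] Lazzaro, J., Ryckebusch, S., Mahowald, M. A., Mead, C. A. (1989). Winner-take-all networks of $O(n)$ complexity. *Advances in Neural Information Processing Systems*, vol. 1, 703–711.

[Maass, 1999] Maass, W. (1999). Neural computation with winner-take-all as the only nonlinear operation. *Advances in Neural Information Processing Systems*, vol. 12, 293–299.

[Maass, 2000] Maass, W. (2000). On the computational power of winner-take-all. *Neural Computation*, vol. 12, 2519–2535.

[Nassimi and Sahni, 1981] Nassimi, D., Sahni, S. (1981). Data broadcasting in SIMD computers. *IEEE Trans. on Computers*, vol. C-30, 101–107.

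[Pippenger and Yao, 1982] Pippenger, N., Yao, A. C.-C. (1982). Rearrangeable networks with limited depth. *SIAM J. Algebraic and Discrete Methods*, vol. 3, 411–417.

[Radhakrishnan and Ta-Shma, 2000] Radhakrishnan, J., Ta-Shma, A. (2000). Bounds for dispersers, extractors, and depth-two superconcentrators. *SIAM J. Discrete Mathematics*, vol. 13, 2–24.

[Safran, 2026] Safran, I. (2026). A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory. arXiv:2601.01417.

[Schönhage et al., 1976] Schönhage, A., Paterson, M., Pippenger, N. (1976). Finding the median. *J. Computer and System Sciences*, vol. 13, 184–199.

[Su et al., 2019] Su, L., Chang, C.-J., Lynch, N. (2019). Spike-based winner-take-all computation: fundamental limits and order-optimal circuits. arXiv:1904.10399.

[Wang and Slotine, 2004] Wang, W., Slotine, J.-J. E. (2004). K-winners-take-all computation with neural oscillators. arXiv:q-bio/0401001.
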